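# Fully Sequential Selection While the Control Variates Are Still Being Learned: Error Bounds for Deterministic Variance Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive control variates change the variance of simulation output while a selection procedure is running. The existing guarantee for the triangular elimination rule with such controls treats a limit in which this change is over before any decision is made. We ask what the rule guarantees when it is not. Let $a$ be the boundary constant. For independent normal observations with known nonrandom variances, we prove that a pairwise comparison errs with probability at most $e^{-a}$, however the variances change. If their running average is nonincreasing, the bound improves to $e^{-a}/2$. These are the constants that Paulson and Fabian obtained for constant variance. The proof uses a rearrangement inequality that permits a different change of measure at every exit time. Both bounds extend to the adaptive procedure with estimated variances as the indifference-zone parameter tends to zero, provided that the first stage grows, the accumulated conditional variance has a continuous nonrandom limit, and two regularity conditions hold. The factor of two between the bounds cannot be reduced at high confidence, and least squares with many controls approaches it. When the noise determines the time of learning, the error probability can instead tend to one.

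**Keywords:** ranking and selection; adaptive control variates; triangular continuation region; heteroscedasticity; rearrangement inequality

## 1 Introduction

Ranking and selection seeks the best of $k$ systems whose means can only be estimated by sampling. In the indifference-zone (IZ) formulation of Bechhofer (1954), the best mean exceeds the others by at least $\delta$, and the probability of correct selection (PCS) must reach $1-\alpha$. Fully sequential procedures follow the partial sums of pairwise differences and eliminate a system when a sum leaves a triangle. For a triangle with constant $a$, Paulson (1964) bounded the error of one comparison by $e^{-a}$. Fabian (1974), building on Anderson (1960), obtained $e^{-a}/2$. This result underlies the procedure of Kim and Nelson (2001) and the asymptotic analyses of Kim and Nelson (2006) and Luo et al. (2015). Each reduces a comparison to a Brownian motion with constant drift.

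Control variates (CVs) fit this reduction if their coefficient is estimated once and frozen, as in Tsai and Nelson (2010). The adaptive procedure $\mathcal{AFS}$ of Tsai, Luo, Jiang and Yeh (2022) keeps updating the coefficient, using least squares or the nonlinear methods of Kim and Henderson (2007). It averages old and new controlled observations with equal weights and inserts their sample variance into Fabian's boundary. Its validity is proved when the first-stage size satisfies $n_0\to\infty$ and $\delta n_0\to0$, the coefficient converges, and the limiting variance is positive. In that limit, learning leaves no trace.

There are natural settings where it does leave one. The experiments of Tsai et al. (2022) take $\delta^2n_0$ equal to the output variance, so the uncontrolled first stage is a fixed fraction of the run. Their reliability example, as Section 4.2 shows, admits a control with zero residual variance, for which the normalization in their proof is undefined. When the number of controls is large or growing, as in Portier and Segers (2019), the variance changes throughout the run. We therefore ask: *what does the triangular rule guarantee while the controls are still being learned?*

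The difficulty is that the mean of a partial sum is no longer proportional to its variance. In group sequential terminology, the sample means lack the canonical joint distribution of Jennison and Turnbull (1997). The available remedies change the procedure. Van Lancker et al. (2022) and Tsiatis and Davidian (2025) recombine the estimators to restore that distribution. Boundaries of iterated-logarithm type (Howard et al., 2021) tolerate arbitrary predictable variances but abandon the triangle. Ma et al. (2026) learn a linear control for normal outputs within a phased elimination scheme based on fresh batches. We know of no error bound for the unmodified triangular rule under general variance changes.

We obtain three results.

1. For independent normal observations with known nonrandom variances, Paulson's bound holds for *every* variance sequence. Fabian's bound holds whenever the running average of the variances is nonincreasing (Theorem 2).
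2. The same bounds hold for $\mathcal{AFS}$ as $\delta\to0$ if $n_0\to\infty$, the accumulated conditional variance has a continuous nonrandom limit, a Lindeberg condition holds, and the early sample variances are not too small (Theorem 3). The coefficient need not converge, and the variance may vanish.
3. As $a\to\infty$, the bound $e^{-a}$ cannot be improved by a constant factor (Theorem 4). Without a nonrandom limit, no bound below one is possible (Proposition 1).

The main tool is Theorem 1, an inequality for the exit of Brownian motion from moving intervals. Rearrangement has long been used to compare survival probabilities under a single law (Brascamp et al., 1974; Burchard and Schmuckenschläger, 2001; Peres and Sousi, 2012). The step we believe to be new is to use it to sum exit probabilities computed under different laws. Our other devices are classical: change of measure, reflection, time inversion, and mixing over the drift (Robbins and Siegmund, 1970; Lerche, 1986).

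Section 2 recalls the procedure, and Section 3 states the guarantees. Section 4 applies them to least squares and to the reliability example. Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

There are $k$ independent systems with means $\theta_1-\delta\ge\theta_2\ge\dots\ge\theta_k$. The replications $(Y_{ij},\mathbf C_{ij})$, $j\ge1$, of system $i$ are i.i.d., with $\mathrm E Y_{ij}=\theta_i$.

### 2.1 The Adaptive Procedure

The controlled observations are $\widehat\theta_{ij}=Y_{ij}-f(\mathbf C_{ij},\widehat{\boldsymbol\beta}_{ij})$. Here $f(\mathbf C_{ij},\boldsymbol\beta)$ has mean zero for each $\boldsymbol\beta$, and no control is used for $j\le n_0$. We allow $\widehat{\boldsymbol\beta}_{ij}$ to be any function of the first $j-1$ replications of system $i$ for which $\widehat\theta_{ij}$ is square integrable. Let $\mathcal F_j$ be generated by the first $j$ replications of all systems, and put
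$$e_{ij}=\widehat\theta_{ij}-\theta_i,\qquad v_{ij}=\mathrm E[e_{ij}^2\mid\mathcal F_{j-1}].$$
The $e_{ij}$ are martingale differences.

Let $\bar\theta_i(r)$ and $S_i^2(r)$ be the sample mean and variance of $\widehat\theta_{i1},\dots,\widehat\theta_{ir}$. Fix $a>0$. In round $r\ge n_0$, $\mathcal{AFS}$ eliminates system $i$ if some system $h$ present at the start of that round satisfies
$$r[\bar\theta_i(r)-\bar\theta_h(r)]<-g_{ih}(r),\qquad g_{ih}(r)=\Big(\frac a\delta\big[S_i^2(r)+S_h^2(r)\big]-\frac{\delta r}2\Big)^+. \tag{1}$$
It stops when one system remains. We write
$$\Delta=\sqrt{2a},\qquad a_F=\log\frac{k-1}{2\alpha},\qquad a_P=\log\frac{k-1}{\alpha}.$$
Tsai et al. (2022) use Fabian's constant $a=a_F$. Paulson's constant is $a_P$.

### 2.2 Pairwise Comparisons

Imagine that every system is sampled indefinitely, and define
$$X_h(r)=\delta r+\sum_{j\le r}(e_{1j}-e_{hj}),\qquad h=2,\dots,k .$$
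We say that $X_h$ *exits* at the first $r\ge n_0$ with $|X_h(r)|>g_{1h}(r)$. The exit is *upward* or *downward* according to the sign of $X_h(r)$.

We have $X_h(r)\le r[\bar\theta_1(r)-\bar\theta_h(r)]$, with equality if $\theta_1-\theta_h=\delta$. Also, two systems cannot both survive a round in which their difference crosses the boundary. Two facts follow:

- If system 1 is eliminated, then some $X_h$ exits downward.
- If every $X_h$ exits upward by round $N$, then system 1 is selected by round $N$.

It therefore suffices to study one pair.

## 3 The Guarantees

### 3.1 An Inequality for Moving Intervals

Under $\mathrm P_\mu$, let $W$ be a Brownian motion started at zero with drift $\mu$ and unit variance.

**Theorem 1.** *Fix times $0<t_1\le\dots\le t_n$, centers $c_j\in\mathbb R$ and half-widths $g_j\ge0$. Let $T$ be the first $j$ with $|W(t_j)-c_j|>g_j$, with $T=\infty$ if there is none. Put $\mu_j=c_j/t_j$. Then*
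$$\sum_{j=1}^n \mathrm P_{\mu_j}\{T=j\}\le1. \tag{2}$$
*If $\mu_1\ge\dots\ge\mu_n$, then also*
$$\sum_{j=1}^n \mathrm P_{\mu_j}\{T=j,\ W(t_j)<c_j\}\le\frac12. \tag{3}$$

Each term uses the drift that aims at the center of its own interval. If the centers lie on a line through the origin, all the laws coincide. Then (2) is trivial, and (3) is the symmetry behind Fabian's bound. The theorem says that the total mass is still at most one when the centers move arbitrarily.

### 3.2 Normal Observations with Known Variances

**Theorem 2.** *Suppose that the $\widehat\theta_{ij}$ are independent $\mathrm N(\theta_i,v_{ij})$ variables with nonrandom $v_{ij}\ge0$. In (1), replace $S_i^2(r)$ by its mean $r^{-1}\sum_{j\le r}v_{ij}$. Let $t_h(r)=\sum_{j\le r}(v_{1j}+v_{hj})$, and assume $t_h(n_0)>0$. Then*
$$\Pr\{X_h\text{ exits downward}\}\le e^{-a}.$$
*If $t_h(r)/r$ is nonincreasing for $r\ge n_0$, this probability is at most $e^{-a}/2$.*

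**Remark 1.** Paulson's proof ignores the upper boundary, and no such proof can work here. If $t_h(r)=\delta^2r^2/a$, the lower boundary is crossed when the accumulated noise falls below $-\frac32\sqrt{a\,t_h(r)}$. This eventually happens with probability one. The bound $e^{-a}$ holds only because the upper boundary removes enough paths first.

### 3.3 The Adaptive Procedure with Estimated Variances

Now let $\delta\to0$ and $n_0\to\infty$, with $k$ and $a$ fixed. The systems, controls and updating rule may all depend on $\delta$. For each $h$, choose nonrandom integers $N=N_h(\delta)$ such that $n_0/N\to u_0\in[0,1)$, and put $b=\delta N/\Delta$. We suppress the index $h$ on $N$, $b$, $u_0$ and the function $V$ below.

**Assumption 1.** There is a nonrandom continuous function $V:(0,1]\to(0,1]$ such that, for every $u\in(0,1]$,
$$b^{-2}\sum_{j\le uN}(v_{1j}+v_{hj})\xrightarrow{\ \mathrm p\ }V(u).$$

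**Assumption 2.** For $i\in\{1,h\}$ and every $\eta>0$,
$$b^{-2}\sum_{j\le N}\mathrm E\big[e_{ij}^2\mathbf 1\{|e_{ij}|>\eta b\}\mid\mathcal F_{j-1}\big]\xrightarrow{\ \mathrm p\ }0.$$

**Assumption 3.** If $u_0=0$, then $\delta^2N\big/\min_{n_0\le r\le N}[S_1^2(r)+S_h^2(r)]$ is bounded in probability.

We call $V$ the *variance curve*. It is nondecreasing, and $V(0+)>0$ is allowed. The condition $V(1)\le1$ says that, in the limit, the continuation region has closed by round $N$. Assumption 3 prevents decisions at the very start of the run. The regime of Tsai et al. (2022) corresponds to $u_0=0$ and $V(u)=u$.

To describe the limit, let $W$ have drift zero. For $u_0>0$, put
$$Z(u)=W(V(u))+\Delta u,\qquad \Gamma(u)=\frac\Delta2\Big(\frac{V(u)}u-u\Big)^+,$$
$$\tau=\inf\{u\in[u_0,1]:|Z(u)|>\Gamma(u)\},\qquad \pi(a,V,u_0)=\Pr\{Z(\tau)<0\}.$$
The set defining $\tau$ is almost surely nonempty, because $\Gamma(1)=0$. For $u_0=0$, put $\pi(a,V,0)=\lim_{\epsilon\downarrow0}\pi(a,V,\epsilon)$. The existence of this limit under our assumptions is part of the next result.

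**Theorem 3.** *Suppose that $n_0\to\infty$ and Assumptions 1–3 hold for every $h$. Write $\pi_h=\pi(a,V,u_0)$ for the pair $(1,h)$.*

*(i) With probability tending to one, $X_h$ exits by round $N_h$. The probability that it exits downward tends to $\pi_h$.*

*(ii) We have $\pi_h\le e^{-a}$. If $V(u)/u$ is nonincreasing on $(u_0,1]$, then $\pi_h\le e^{-a}/2$.*

*(iii) Consequently,*
$$\liminf_{\delta\to0}\Pr\{\mathcal{AFS}\text{ selects system 1 by round }\max_hN_h\}\ge1-\sum_{h=2}^k\pi_h .$$

With $a=a_F$, the limiting PCS is thus at least $1-\alpha$ when learning lowers the average variance, and at least $1-2\alpha$ for arbitrary curves. Using $a_P$ restores $1-\alpha$ for arbitrary curves. For $k=10$ and $\alpha=0.05$, this raises $a$ from $4.50$ to $5.19$.

### 3.4 Sharpness

By Fabian's formula, $e^{-a}/2$ is attained when $V(u)=u$ and $u_0=0$. The next theorem gives the exact high-confidence error for a broad class of other curves.

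**Theorem 4.** *Fix $u_0\in(0,1)$ and a continuous nondecreasing $V$ with $V(1)=1$. Suppose that $V$ has left derivative $p\in(0,4/3)$ at $1$, and that*
$$V(u)>\frac{3u^2}{1+2u}\qquad\text{for }u_0\le u<1. \tag{4}$$
*Then*
$$\lim_{a\to\infty}e^a\,\pi(a,V,u_0)=\frac{p}{2(2-p)}.$$

Here $p$ is the ratio of the current variance to the average variance when the region closes. The error is asymptotically $p/(2-p)$ times its nominal value. Condition (4) holds whenever $V(u)\ge u$. It also holds for $V(u)=u^p$ with $p<4/3$, since $1+2u\ge3u^{2/3}$. Letting $p\uparrow4/3$ and using the upper bound (Lemma 3 in Appendix B) gives
$$\lim_{a\to\infty}\ e^a\sup_{V,\;u_0>0}\pi(a,V,u_0)=1.$$

Finally, the variance curve cannot be allowed to depend arbitrarily on the noise, even if the variance only decreases.

**Proposition 1.** *Let $k=2$, $Y_{2j}=0$ and $Y_{1j}=\delta+C_j$, where the controls $C_j$ are i.i.d. standard normal. Let $n_0\to\infty$ and $\delta n_0\to0$. There is an updating rule for the linear control coefficient such that $v_{1j}$ is nonincreasing in $j$, the coefficient is optimal after $O_{\mathrm p}(n_0)$ rounds, and the PCS of $\mathcal{AFS}$ tends to zero.*

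## 4 Illustrative Examples

Throughout this section, $a=a_F$ and $n_0\to\infty$.

### 4.1 Least Squares with Many Controls

Suppose that
$$Y_{ij}=\theta_i+\sum_{l\ge1}\beta_lC_{ijl}+\epsilon_{ij},$$
where the $C_{ijl}$ are standard normal, the $\epsilon_{ij}$ are $\mathrm N(0,\xi^2)$, and all are independent. The output variance $\sigma^2=\xi^2+\sum_l\beta_l^2\in(0,\infty)$ is fixed. After each round $r\ge n_0$, each system's coefficient is updated by least squares, with an intercept, on its first $q(r)$ controls.

First let $q(r)$ be a constant $q$, possibly depending on $\delta$. This is Algorithm 3 of Tsai et al. (2022).

**Proposition 2.** *Let $\beta_l=0$ for $l>q$, and let $\xi^2=(1-R^2)\sigma^2$ with $R^2\in[0,1)$ fixed. Suppose that $q/n_0\to\rho\in[0,1)$ and $\delta^2n_0\to c\in(0,4a\sigma^2)$.*

*(i) The limit inferior of the PCS is at least $1-2\alpha$. If $R^2\ge\rho$, it is at least $1-\alpha$.*

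*(ii) Let $k=2$, $\theta_1-\theta_2=\delta$ and $R^2=0$. For every $\kappa<2$, there are $\alpha$, $\rho$ and $c$ for which the limiting probability of incorrect selection exceeds $\kappa\alpha$.*

The condition $R^2\ge\rho$ is the limit of the classical criterion $R^2>q/(n_0-2)$ for a linear CV estimator to reduce variance (Nelson, 1990). Thus the condition under which the controls help at the first update also protects the nominal PCS. The case $\rho=0$, $c=\sigma^2$ is the scaling used in the linear experiments of Tsai et al. (2022). Part (ii) uses many uninformative controls and a long first stage. It shows that ordinary least squares can approach the worst case of Theorem 3.

Next, let the number of controls grow during the run.

**Proposition 3.** *Let $\xi=0$, and fix coefficients with $\sum_{l>q}\beta_l^2\sim Kq^{-\nu}$, where $K>0$ and $0<\nu<1$. Take $q(r)=\lfloor r/2\rfloor$ and $n_0=o(\delta^{-2(1-\nu)/(1+\nu)})$. With probability at least $1-\alpha-o(1)$, $\mathcal{AFS}$ selects system 1 within*
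$$N=\Big\lceil\Big(\frac{2^{3+\nu}aK}{(1-\nu)\delta^2}\Big)^{1/(1+\nu)}\Big\rceil$$
*rounds.*

The unmodified elimination rule therefore keeps its guarantee with $o(\delta^{-2})$ observations, without knowing $K$ or $\nu$.

### 4.2 The Mean Time to Failure Problem

In Section 5.1 of Tsai et al. (2022), each system is a Markov chain on $\{0,1,2\}$ started at $2$, with failure rate $\lambda$ and repair rate $\gamma$. The output is the absorption time $Y=T^{(1)}+T^{(2)}$, where $T^{(x)}$ is the time spent in state $x$. Write $y_1=\beta_1$ and $y_2=\beta_12^{\beta_2}$. Their martingale control gives
$$Y-f=y_2+T^{(1)}\big[1+\gamma y_2-(\lambda+\gamma)y_1\big]+T^{(2)}\big[1+\lambda(y_1-y_2)\big]. \tag{5}$$
Both brackets vanish at $y_1=(\lambda+\gamma)/\lambda^2$ and $y_2=(2\lambda+\gamma)/\lambda^2$. The family therefore contains a perfect control, in the sense of Henderson and Glynn (2002) and Henderson and Simon (2004).

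**Proposition 4.** *Let the rates of all systems stay in a compact subset of $(0,\infty)^2$, and let $\delta^2n_0\to0$. Suppose that each update, starting at the end of the first stage, globally minimizes the sample variance over a parameter set containing the perfect coefficient. Put $\sigma_i^2=\mathrm{Var}\,Y_{ij}$. Then Assumptions 1–3 hold with*
$$N_h=\Big\lceil\sqrt{2an_0(\sigma_1^2+\sigma_h^2)}\big/\delta\Big\rceil,\qquad u_0=0,\qquad V\equiv1,$$
*and $\pi_h=\Phi(-\sqrt{2a})$, where $\Phi$ is the standard normal distribution function.*

The procedure is thus asymptotically valid, and $O(\sqrt{n_0}/\delta)$ rounds suffice. For $k=10$ and $\alpha=0.05$, we get $\pi_h\approx0.00135$, against an allowance of $0.00556$ per comparison.

## 5 Conclusions

For normal observations with known nonrandom variances, and for the adaptive limits of Section 3.3, the triangular rule does not need constant variance. Fabian's constant is valid when the average variance is nonincreasing. Paulson's constant is valid for every variance curve and is asymptotically the smallest constant with that property.

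Our statements for estimated variances are asymptotic and carry no rate of convergence. We have not determined the worst variance curve for a fixed $a$. It also remains to identify which random variance curves preserve the bounds, since Proposition 1 shows that some do not.

## References

Anderson, T. W. (1960). A modification of the sequential probability ratio test to reduce the sample size. *Annals of Mathematical Statistics 31*, 165–197.

Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics 25*, 16–39.

Brascamp, H. J., E. H. Lieb, and J. M. Luttinger (1974). A general rearrangement inequality for multiple integrals. *Journal of Functional Analysis 17*, 227–237.

Burchard, A. and M. Schmuckenschläger (2001). Comparison theorems for exit times. *Geometric and Functional Analysis 11*, 651–692.

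Fabian, V. (1974). Note on Anderson's sequential procedures with triangular boundary. *Annals of Statistics 2*, 170–176.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Helland, I. S. (1982). Central limit theorems for martingales with discrete or continuous time. *Scandinavian Journal of Statistics 9*, 79–94.

Henderson, S. G. and P. W. Glynn (2002). Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research 27*, 253–271.

Henderson, S. G. and B. Simon (2004). Adaptive simulation using perfect control variates. *Journal of Applied Probability 41*, 859–876.

Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics 49*, 1055–1080.

Jennison, C. and B. W. Turnbull (1997). Group-sequential analysis incorporating covariate information. *Journal of the American Statistical Association 92*, 1330–1341.

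Kim, S. and S. G. Henderson (2007). Adaptive control variates for finite-horizon simulation. *Mathematics of Operations Research 32*, 508–527.

Kim, S.-H. and B. L. Nelson (2001). A fully sequential procedure for indifference-zone selection in simulation. *ACM Transactions on Modeling and Computer Simulation 11*, 251–273.

Kim, S.-H. and B. L. Nelson (2006). On the asymptotic validity of fully sequential selection procedures for steady-state simulation. *Operations Research 54*, 475–488.

Lerche, H. R. (1986). *Boundary Crossing of Brownian Motion*. Springer.

Lieb, E. H. and M. Loss (2001). *Analysis* (2nd ed.). American Mathematical Society.

Luo, J., L. J. Hong, B. L. Nelson, and Y. Wu (2015). Fully sequential procedures for large-scale ranking-and-selection problems in parallel computing environments. *Operations Research 63*, 1177–1194.

Ma, T., H. Qin, R. Zhu, and J. Zuo (2026). Best-arm identification with generative proxy. arXiv:2607.06879.

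Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Nelson, B. L. (1990). Control variate remedies. *Operations Research 38*, 974–992.

Paulson, E. (1964). A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Annals of Mathematical Statistics 35*, 174–180.

Peres, Y. and P. Sousi (2012). An isoperimetric inequality for the Wiener sausage. *Geometric and Functional Analysis 22*, 1000–1014.

Portier, F. and J. Segers (2019). Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability 56*, 1168–1186.

Robbins, H. and D. Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics 41*, 1410–1429.

Tsai, S. C., J. Luo, G. Jiang, and W. C. Yeh (2022). Adaptive fully sequential selection procedures with linear and nonlinear control variates. Manuscript dated May 1, 2022.

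Tsai, S. C. and B. L. Nelson (2010). Fully sequential selection procedures with control variates. *IIE Transactions 42*, 71–82.

Tsiatis, A. A. and M. Davidian (2025). Independent increments and group sequential tests. arXiv:2506.15599.

Van Lancker, K., J. Betz, and M. Rosenblum (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. arXiv:2201.12921.

# Appendix

## A Proofs of Theorems 1 and 2

Let $\varphi_s$ be the $\mathrm N(0,s)$ density, with the convention $\varphi_0*F=F$. Let $|A|$ denote Lebesgue measure, and let $F^*$ be the symmetric decreasing rearrangement of $F$. We use Riesz's inequality (Lieb and Loss, 2001, Chapter 3): for nonnegative integrable $F,G,H$ on $\mathbb R$,
$$\int H\,(G*F)\le\int H^*(G^**F^*).$$

For $s>0$ and measurable $F:\mathbb R\to[0,1]$, define
$$\psi_s(\ell)=\int_{-\ell/2}^{\ell/2}\varphi_s,\qquad \Psi_s(F)=\int_0^1\psi_s\big(|\{F>x\}|\big)\,dx .$$
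Then $\Psi_s(1)=1$, and $\Psi_s(F)=\int F^*\varphi_s$ when $F$ is integrable.

**Lemma 1 (Cutting).** *If $J$ is a bounded interval with center $\mu$, then*
$$\int_{J^c}F(y)\varphi_s(y-\mu)\,dy+\Psi_s(F\mathbf 1_J)\le\Psi_s(F).$$

*Proof.* Integrating over level sets reduces the claim to $F=\mathbf 1_A$. Let $J'\subset J$ be an interval with center $\mu$ and length $|A\cap J|$. The left side is the $\mathrm N(\mu,s)$ probability of the disjoint union $(A\setminus J)\cup J'$, which has Lebesgue measure $|A|$. Among sets of that measure, an interval centered at $\mu$ has the largest probability, namely $\psi_s(|A|)$. □

**Lemma 2 (Smoothing).** *If $F$ is integrable and $0<s'\le s$, then $\Psi_{s'}(\varphi_{s-s'}*F)\le\Psi_s(F)$.*

*Proof.* Assume $s'<s$, and put $H=\varphi_{s-s'}*F$. For every $x>0$, Riesz's inequality gives
$$\int_{-x}^xH^*=\sup_{|A|=2x}\int_AH\le\int_{-x}^x\varphi_{s-s'}*F^*.$$
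The density $\varphi_{s'}$ is a nonnegative mixture of the functions $\mathbf 1_{[-x,x]}$. Hence
$$\int H^*\varphi_{s'}\le\int(\varphi_{s-s'}*F^*)\varphi_{s'}=\int F^*\varphi_s .\qquad\square$$

*Proof of Theorem 1.* Put $s_j=1/t_j$, $z_j=g_j/t_j$ and $J_j=[\mu_j-z_j,\mu_j+z_j]$. By time inversion, under $\mathrm P_\mu$ we can write $W(t_j)/t_j=\mu+B(s_j)$ with $B$ a standard Brownian motion. Note that $s_1\ge\dots\ge s_n$. Given $W(t_j)/t_j=y$, the probability of no exit before $j$ is therefore
$$F_j(y)=\Pr\{y+B(s_i-s_j)\in J_i\text{ for all }i<j\},$$
which does not depend on $\mu$. We have $F_1=1$ and
$$F_{j+1}=\varphi_{s_j-s_{j+1}}*(F_j\mathbf 1_{J_j}),\qquad \mathrm P_{\mu_j}\{T=j\}=\int_{J_j^c}F_j(y)\varphi_{s_j}(y-\mu_j)\,dy .$$
By Lemma 1,
$$\mathrm P_{\mu_j}\{T=j\}\le\Psi_{s_j}(F_j)-\Psi_{s_j}(F_j\mathbf 1_{J_j}).$$
By Lemma 2, $\Psi_{s_j}(F_j\mathbf 1_{J_j})\ge\Psi_{s_{j+1}}(F_{j+1})$ for $j<n$. The sum over $j$ telescopes and is at most $\Psi_{s_1}(1)=1$. This proves (2).

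For (3), fix $j$ and $y>0$. Let $B_-$ be a Brownian motion started at $\mu_j-y$. Let $B_+$ be its mirror image about $\mu_j$ until it first hits $\mu_j$, and let $B_+=B_-$ afterwards. Then $B_+$ is a Brownian motion started at $\mu_j+y$. For $i<j$ we have $\mu_i\ge\mu_j$, so before the hitting time
$$|B_+-\mu_i|\le(\mu_j-B_-)+(\mu_i-\mu_j)=|B_--\mu_i|.$$
Thus $B_+\in J_i$ whenever $B_-\in J_i$, and so $F_j(\mu_j-y)\le F_j(\mu_j+y)$. Integrating against $\varphi_{s_j}(y)$ over $y>z_j$ gives
$$\mathrm P_{\mu_j}\{T=j,\ W(t_j)<c_j\}\le\tfrac12\mathrm P_{\mu_j}\{T=j\}.$$
Now (3) follows from (2). □

We will use Theorem 1 in the following form. Given $m_j>0$, take $c_j=-m_j$ and put
$$Z_j=W(t_j)+m_j,\qquad \Lambda_j=\exp\Big\{\frac{m_j^2-2m_jZ_j}{2t_j}\Big\}=\exp\Big\{\mu_jW(t_j)-\frac{\mu_j^2t_j}2\Big\}.$$
Then $T$ is the first $j$ with $|Z_j|>g_j$, and $\Lambda_j$ is the density of $\mathrm P_{\mu_j}$ with respect to $\mathrm P_0$ up to time $t_j$. Hence
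$$\mathrm E_0[\Lambda_T;\,T\le n]\le1, \tag{6}$$
$$\mathrm E_0[\Lambda_T;\,T\le n,\ Z_T<0]\le\tfrac12\quad\text{if }t_j/m_j\text{ is nonincreasing}. \tag{7}$$
Direct substitution shows that
$$Z_j\le-\Big(\frac{at_j}{m_j}-\frac{m_j}2\Big)\ \Longrightarrow\ \Lambda_j\ge e^a, \tag{8}$$
and equality on the left gives equality on the right.

*Proof of Theorem 2.* The sequence $X_h(r)$, $r\ge n_0$, has the law of $Z_r$ with $t_r=t_h(r)$ and $m_r=\delta r$. Its boundary is $(at_r/m_r-m_r/2)^+$. By (8), $\Lambda_T\ge e^a$ on a downward exit. Apply (6) or (7) to rounds $n_0,\dots,n$, and let $n\to\infty$. □

## B Proofs of Theorems 3 and 4

For the limit process of Section 3.3, put
$$\Lambda(u)=\exp\Big\{\frac{\Delta^2u^2-2\Delta uZ(u)}{2V(u)}\Big\}.$$

**Lemma 3 (Bounds for the Limit).** *Let $u_0>0$, and let $V:[u_0,1]\to(0,1]$ be continuous and nondecreasing. Then*
$$e^a\pi(a,V,u_0)\le\mathrm E[\Lambda(\tau);Z(\tau)<0],\qquad \mathrm E\Lambda(\tau)\le1.$$
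*If $V(u)/u$ is nonincreasing, then $\mathrm E[\Lambda(\tau);Z(\tau)<0]\le1/2$.*

*Proof.* By continuity, $|Z(\tau)|\ge\Gamma(\tau)$. The first inequality follows from (8) with $t=V(\tau)$ and $m=\Delta\tau$.

Let $\tau_n$ be the first point of the $n$th dyadic grid of $[u_0,1]$ at which $|Z|>\Gamma$. The set $\{|Z|>\Gamma\}$ is relatively open and almost surely contains $1$, so $\tau_n\downarrow\tau$. Apply (6) and (7) on each grid, and use Fatou's lemma. □

Fix $h$, and suppose that Assumptions 1–3 hold. Define
$$M_r=\frac1b\sum_{j\le r}(e_{1j}-e_{hj}),\qquad A_r=\frac1{b^2}\sum_{j\le r}(v_{1j}+v_{hj}),\qquad Q_r=\frac{r[S_1^2(r)+S_h^2(r)]}{b^2}.$$
With $u=r/N$, we have
$$\frac{X_h(r)}b=M_r+\Delta u,\qquad\frac{g_{1h}(r)}b=\frac\Delta2\Big(\frac{Q_r}u-u\Big)^+. \tag{9}$$

**Lemma 4 (Convergence of the Scaled Statistics).** *We can write $M_r=\widetilde M(A_r)$ for $r\le N$, where $\widetilde M$ converges weakly in $D[0,\infty)$ to a standard Brownian motion. Moreover, $\max_{n_0\le r\le N}|Q_r-A_r|\to0$ in probability.*

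*Proof.* We use two standard results for martingale difference arrays that satisfy the conditional Lindeberg condition.

- If the conditional variances summed up to nondecreasing, right-continuous stopping times $r(t)$ converge in probability to $t$ for each $t$, then the sums up to $r(\cdot)$ converge weakly to Brownian motion (Helland, 1982, Section 3).
- If the total conditional variance is bounded in probability, then the maximal difference between the partial sums of squares and of conditional variances tends to zero in probability (Hall and Heyde, 1980, Theorem 2.23).

Since the systems are independent, $A$ is the predictable quadratic variation of $M$. Assumption 2 gives the Lindeberg condition for the increments of $M$. It also implies that the largest increment of $A$ tends to zero in probability. Extend $M$ beyond $N$ by independent symmetric increments $\pm N^{-1/2}$, and put
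$$r(t)=\max\{r:A_r\le t\},\qquad\widetilde M(t)=M_{r(t)}.$$
The first result applies to $\widetilde M$. Increments of $M$ vanish almost surely where those of $A$ do, so $M_r=\widetilde M(A_r)$.

For the second claim, write
$$(r-1)S_i^2(r)=\sum_{j\le r}e_{ij}^2-\frac1r\Big(\sum_{j\le r}e_{ij}\Big)^2 .$$
By the second result, the first sum equals $\sum_{j\le r}v_{ij}+o_{\mathrm p}(b^2)$ uniformly in $r\le N$. Stop the martingale $\sum_je_{ij}$ before its accumulated conditional variance exceeds $2b^2$. Kolmogorov's inequality and Assumption 1 then give $\max_{r\le N}|\sum_{j\le r}e_{ij}|=O_{\mathrm p}(b)$. Since $r\ge n_0\to\infty$, the claim follows. □

**Lemma 5 (Convergence of the Exit Probability).** *Monitor $X_h$ only from a nonrandom round $n_1\ge n_0$, where $n_1/N\to u_1\in(0,1)$. The probability of an exit by round $N$ tends to one, and the probability of a downward exit tends to $\pi(a,V,u_1)$.*

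*Proof.* By monotonicity and the continuity of $V$, the convergence in Assumption 1 is uniform on $[u_1/2,1]$. By Lemma 4, (9) and Skorokhod's representation, we may assume that almost surely
$$\max_{n_1\le r\le N}\big(|X_h(r)/b-Z(r/N)|+|g_{1h}(r)/b-\Gamma(r/N)|\big)\to0 .$$
Since $Z(1)\ne0=\Gamma(1)$ almost surely, an exit occurs by round $N$ for all small $\delta$.

Define two sets of continuous paths on $[u_1,1]$:
$$E^\circ=\{z:\text{for some }u,\ z(u)<-\Gamma(u)\text{ and }z<\Gamma\text{ on }[u_1,u]\},$$
$$\overline E=\{z:\text{for some }u,\ z(u)\le-\Gamma(u)\text{ and }z\le\Gamma\text{ on }[u_1,u]\}.$$
If $Z\in E^\circ$, the exit of $X_h$ is downward for all small $\delta$. If it is downward along a subsequence, a limit point of the scaled exit times shows that $Z\in\overline E$. The event $\{Z(\tau)<0\}$, with monitoring from $u_1$, also lies between $\{Z\in E^\circ\}$ and $\{Z\in\overline E\}$.

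It remains to show that these two events have equal probability. If $Z\in\overline E$, then $Z-\eta\in E^\circ$ for every $\eta>0$. The variable $Z(u_1)$ is nondegenerate normal and independent of the later increments. Hence the law of $Z-\eta$ tends to that of $Z$ in total variation as $\eta\downarrow0$. This gives $\Pr\{Z\in\overline E\}\le\Pr\{Z\in E^\circ\}$. □

**Lemma 6 (No Early Exit).** *If $u_0=0$, then*
$$\lim_{\epsilon\downarrow0}\limsup_{\delta\to0}\Pr\{X_h\text{ exits by round }\epsilon N\}=0.$$

*Proof.* By (9), an exit at $u=r/N\le\epsilon$ requires
$$|M_r|>\tfrac\Delta2(Q_r/u-3\epsilon). \tag{10}$$
Note that $Q_r/u=\Delta^2[S_1^2(r)+S_h^2(r)]/(\delta^2N)$. Fix $\omega>0$. By Assumption 3 and Lemma 4, we can choose $c>0$, then $\eta>0$ and $K$, so that the following hold for all $n_0\le r\le N$ with probability at least $1-\omega-o(1)$:
$$Q_r/u\ge c,\qquad |M_r|\le\Delta c/4\ \text{ whenever }A_r\le\eta,\qquad |M_r|\le K,\qquad Q_r\ge A_r-\eta/2 .$$
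Take $\epsilon<c/6$ so small that $\frac\Delta2(\eta/(2\epsilon)-3\epsilon)>K$. The first two properties exclude (10) when $A_r\le\eta$. The last two exclude it when $A_r>\eta$. □

*Proof of Theorem 3.* If $u_0>0$, part (i) is Lemma 5 with $n_1=n_0$.

If $u_0=0$, apply Lemma 5 with $n_1=\lceil\epsilon N\rceil$. An exit under delayed monitoring implies an exit under full monitoring, so $X_h$ exits by round $N$ with probability tending to one. Let $P_\delta$ be its probability of a downward exit. Lemma 6 gives
$$\lim_{\epsilon\downarrow0}\limsup_{\delta\to0}|P_\delta-\pi(a,V,\epsilon)|=0.$$
Hence $P_\delta$ and $\pi(a,V,\epsilon)$ converge to a common limit.

Part (ii) follows from Lemma 3, and part (iii) follows from Section 2.2 and the Bonferroni inequality. □

*Proof of Theorem 4.* We bound the downward and upward parts of $\mathrm E\Lambda(\tau)$ from below. The two bounds will add up to one, so Lemma 3 forces both to be exact.

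Let $\phi=\varphi_1$, and let $E$ be an event determined by the path up to $\tau$. Since
$$\int_{\mathbb R} e^{\mu w-\mu^2t/2}\,d\mu=\sqrt{2\pi/t}\;e^{w^2/(2t)},$$
a change of measure at the bounded stopping time $\tau$ and Tonelli's theorem give
$$\mathrm E_0[\Lambda(\tau);E]=\int_{\mathbb R}\mathrm E_\mu\Big[\sqrt{V(\tau)}\;\phi\Big(\frac{Z(\tau)}{\sqrt{V(\tau)}}\Big);E\Big]d\mu. \tag{11}$$

Substitute $\mu=y-\Delta$. Under $\mathrm P_\mu$ we can write $Z(u)=G(u)+\Delta(u-V(u))$, where $G(u)=B(V(u))+yV(u)$ and $B$ is a standard Brownian motion. The process $G$ does not depend on $\Delta$. By (4), $V(u)>u^2$ on $[u_0,1)$, so $\Gamma>0$ there. The condition $|Z|\le\Gamma$ becomes $-\Delta H_-\le G\le\Delta H_+$, where
$$H_+(u)=\frac12\Big(\frac{V(u)}u+2V(u)-3u\Big),\qquad H_-(u)=\frac12\Big(\frac{V(u)}u-2V(u)+u\Big).$$
Note that $\Gamma=\Delta(H_++H_-)/2$.

On $[u_0,1)$, condition (4) gives $H_+>0$. Also $H_-\ge\sqrt V-V>0$ there, because $p>0$ forces $V<1$. As $u\uparrow1$,
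$$H_+(u)\sim\frac{4-3p}2(1-u),\qquad H_-(u)\sim\frac p2(1-u).$$

Fix $y$ and a path of $B$ with $x=G(1)\ne0$, and let $\Delta\to\infty$. Since $G$ is bounded, $\tau\to1$. In particular, $u_0<\tau<1$ eventually, $|Z(\tau)|=\Gamma(\tau)$, and $G(\tau)\to x$. There are two cases.

- If $x<0$, then eventually $G(\tau)=-\Delta H_-(\tau)$. The exit is downward, and $|Z(\tau)|\to|x|(2-p)/p$.
- If $x>0$, then eventually $G(\tau)=\Delta H_+(\tau)$. The exit is upward, and $|Z(\tau)|\to x(2-p)/(4-3p)$.

Since $x=B(1)+y$, integration over $y$ is integration over $x$. Fatou's lemma in (11) yields
$$\liminf_{a\to\infty}\mathrm E_0[\Lambda(\tau);Z(\tau)<0,\tau>u_0]\ge\int_0^\infty\phi\Big(\frac{2-p}p\,x\Big)dx=\frac p{2(2-p)},$$
$$\liminf_{a\to\infty}\mathrm E_0[\Lambda(\tau);Z(\tau)>0]\ge\int_0^\infty\phi\Big(\frac{2-p}{4-3p}\,x\Big)dx=\frac{4-3p}{2(2-p)}.$$
On the event in the first line, $\Lambda(\tau)=e^a$ by (8). Thus $\liminf e^a\pi\ge p/[2(2-p)]$. By Lemma 3 and the second line,
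$$\limsup_{a\to\infty} e^a\pi\le1-\frac{4-3p}{2(2-p)}=\frac p{2(2-p)}.\qquad\square$$

## C Proofs of Propositions 1–4

*Proof of Proposition 1.* Let $\varrho$ be the first $r\ge n_0$ with $\sum_{j\le r}C_j\le-2\Delta\sqrt r$. Use coefficient $0$ through round $\varrho$ and coefficient $1$ afterwards. Then $v_{1j}=\mathbf 1\{j\le\varrho\}$.

By Donsker's theorem,
$$\liminf_{\delta\to0}\Pr\{\varrho\le Kn_0\}\ge\mathrm P_0\{W(t)<-2\Delta\sqrt t\text{ for some }t\in[1,K]\}.$$
The right side tends to one as $K\to\infty$, by the law of the iterated logarithm. Hence $\varrho=O_{\mathrm p}(n_0)$, and $\delta\varrho\to0$ in probability. By the strong law, with probability tending to one,
$$\Big|\frac1r\sum_{j\le r}C_j\Big|\le\frac12\quad\text{and}\quad\frac12\le\frac1r\sum_{j\le r}C_j^2\le\frac32\qquad\text{for all }r\ge n_0 .$$
Work on this event, with $\delta$ and $\delta\varrho$ small.

For $n_0\le r\le\varrho$, we have $S_1^2(r)\ge1/4$. Thus $g_{12}(r)\ge a/(4\delta)-\delta\varrho/2>\varrho\ge|X_2(r)|$, and no exit occurs.

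For $r>\varrho$, we have $rS_1^2(r)\le2\varrho$. So $g_{12}(r_*)=0$ at $r_*=\lceil\Delta\sqrt{2\varrho}/\delta\rceil>\varrho$. Moreover, $X_2(r)\le\delta r-2\Delta\sqrt\varrho<0$ for $\varrho<r\le r_*$. Hence system 1 is eliminated by round $r_*$. □

For the model of Section 4.1, put $\zeta^2(q)=\xi^2+\sum_{l>q}\beta_l^2$, and define
$$w_j=\sigma^2\quad(j\le n_0),\qquad w_{r+1}=\zeta^2(q(r))\frac r{r-q(r)}\quad(r\ge n_0).$$

**Lemma 7 (Least Squares).** *Suppose that $\zeta^2(q(r))>0$ and $q(r)\le\bar\rho r$ for all $r\ge n_0$, with $\bar\rho<1$ fixed. Suppose also that $b\to\infty$ and $2b^{-2}\sum_{j\le uN}w_j\to V(u)$ for a continuous $V:(0,1]\to(0,1]$. Then Assumptions 1 and 2 hold. If, in addition, $v_*=\min_{n_0\le r\le N}\zeta^2(q(r))$ is at least a positive constant times $\delta^2N$, then Assumption 3 holds.*

*Proof.* Write $q=q(r)$, and let $\boldsymbol\beta$ collect the first $q$ coefficients. Given the past, $e_{i,r+1}$ is centered normal with variance $\zeta^2(q)+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2$. Given the included controls, $\widehat{\boldsymbol\beta}-\boldsymbol\beta$ is centered normal with covariance $\zeta^2(q)\mathbf A^{-1}$. Here $\mathbf A$ is their centered Gram matrix, which is standard Wishart with $r-1$ degrees of freedom.

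For an independent standard normal vector $\mathbf z$, the ratio $\mathbf z^{\mathsf T}\mathbf z/\mathbf z^{\mathsf T}\mathbf A^{-1}\mathbf z$ is $\chi^2_{r-q}$ and independent of $\mathbf z$ (Muirhead, 1982, Theorem 3.2.12). Therefore, with independent $\chi^2_q$ and $\chi^2_{r-q}$,
$$\frac{v_{i,r+1}}{w_{r+1}}\overset{d}=\frac{\chi_q^2+\chi_{r-q}^2}r\cdot\frac{r-q}{\chi^2_{r-q}} .$$
Both factors tend to one in $L^4$, uniformly in $r\ge n_0$. So $v_{ij}/w_j\to1$ in $L^2$ uniformly in $j$, which gives Assumption 1.

By conditional normality, the expression in Assumption 2 is at most $3\eta^{-2}b^{-4}\sum_{j\le N}v_{ij}^2$. Its mean is $O(b^{-2})$, since the $w_j$ are bounded and $\sum_{j\le N}w_j=O(b^2)$.

For Assumption 3, let $2l\le N$. Given $\mathcal F_{2l-1}$, the difference $e_{i,2l}-e_{i,2l-1}$ is normal with variance at least $v_*$. It therefore exceeds $\sqrt{v_*}/2$ in absolute value with conditional probability at least $1/2$. Apply the Azuma–Hoeffding inequality and a union bound. With probability tending to one, for every $r\in[n_0,N]$, this happens for at least $r/8$ of the indices $l\le r/2$. Then
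$$(r-1)S_i^2(r)\ge\frac12\sum_{l\le r/2}(e_{i,2l}-e_{i,2l-1})^2\ge\frac{rv_*}{64}.\qquad\square$$

*Proof of Proposition 2.* We have $(n_0\sigma^2)^{-1}\sum_{j\le xn_0}w_j\to U(x)$, where
$$U(x)=x\quad(x\le1),\qquad U(x)=1+(1-R^2)\int_1^x\frac y{y-\rho}\,dy\quad(x\ge1).$$
Since $c<4a\sigma^2$ and $U$ grows linearly, there is $x_*>1$ with $cx_*^2=4a\sigma^2U(x_*)$. Take $N=\lceil x_*n_0\rceil$. Then $b^2\sim2\sigma^2n_0U(x_*)$, and Lemma 7 applies with
$$u_0=1/x_*,\qquad V(u)=U(ux_*)/U(x_*).$$
Assumption 3 is not needed, because $u_0>0$. If $R^2\ge\rho$, then $U$ is concave and $U(0)=0$, so $V(u)/u$ is nonincreasing. Theorem 3 gives (i).

For (ii), take $R^2=0$ and $0<\rho<1/4$. Fix $x_*>1$, and for each $a$ set $c=4a\sigma^2U(x_*)/x_*^2$. This is less than $4a\sigma^2$ because $U'<4/3$. Now $V$ and $u_0$ do not depend on $a$.

Since $U(x_*)\ge x_*$, we have $V'\le1/(1-\rho)<4/3$ on $(u_0,1]$. The function $3u^2/(1+2u)$ has value $1$ and derivative $4/3$ at $u=1$. Hence (4) holds when $x_*$ is close enough to $1$. Also,
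$$p=\frac{x_*^2}{(x_*-\rho)U(x_*)}\to\frac1{1-\rho}\qquad\text{as }x_*\downarrow1.$$

For $k=2$, we have $\alpha=e^{-a}/2$. By Theorems 3 and 4, the limiting error divided by $\alpha$ tends to $p/(2-p)$ as $\alpha\to0$. This ratio tends to $1/(1-2\rho)$ as $x_*\downarrow1$, and then to $2$ as $\rho\uparrow1/4$. □

*Proof of Proposition 3.* Uniformly in $j>n_0$, we have $w_j\sim2^{1+\nu}Kj^{-\nu}$. The first stage contributes $n_0\sigma^2=o(N^{1-\nu})$. Thus
$$2\sum_{j\le uN}w_j\sim\frac{2^{2+\nu}K}{1-\nu}(uN)^{1-\nu}\sim b^2u^{1-\nu}.$$
Both $v_*$ and $\delta^2N$ have order $N^{-\nu}$. Lemma 7 gives Assumptions 1–3 with $u_0=0$ and $V(u)=u^{1-\nu}$. Since $V(u)/u$ is decreasing, Theorem 3 completes the proof. □

*Proof of Proposition 4.* The pair $(T^{(1)},T^{(2)})$ has a density, so three or more replications are almost surely not collinear. The sample variance of (5) therefore vanishes only when both brackets do. Every global minimizer is thus a perfect coefficient, and $e_{ij}=0$ for $j>n_0$.

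We have $n_0/N\to0$ and $b^2\sim n_0(\sigma_1^2+\sigma_h^2)$, so Assumption 1 holds with $V\equiv1$. The fourth moments of the outputs are uniformly bounded, and their variances are bounded away from zero. This gives Assumption 2 and $S_i^2(n_0)/\sigma_i^2\to1$ in probability. Since $(r-1)S_i^2(r)$ is nondecreasing in $r$,
$$\min_{n_0\le r\le N}[S_1^2(r)+S_h^2(r)]\ge(1+o_{\mathrm p}(1))\frac{b^2}N=(1+o_{\mathrm p}(1))\frac{\delta^2N}{2a}.$$
This is Assumption 3.

Finally, $Z(u)=W(1)+\Delta u$. If $W(1)<-\Delta$, then $Z<0$ throughout, and the exit is downward. If $W(1)>-\Delta$, then
$$Z(u)+\Gamma(u)=W(1)+\frac\Delta2\Big(u+\frac1u\Big)>0$$
throughout, and the exit is not downward. Hence $\pi(a,V,\epsilon)=\Phi(-\Delta)$ for every $\epsilon\in(0,1)$, and $\pi_h=\Phi(-\sqrt{2a})$. □
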